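\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}
\def\cA{\mathcal{A}}\def\cU{\mathcal{U}}\def\cP{\mathcal{P}}\def\cI{\mathcal{I}}

\begin{document}
\title{A short proof of asymptotic optimality for partition identification using multi-armed bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $K$ arms from single parameter exponential families, the partition identification problem asks which of finitely many disjoint sets contains their vector of means. The main theorem of Juneja and Krishnasamy says that a tracking algorithm solves this problem with error probability at most $\delta$, and that its sample complexity matches the lower bound as $\delta\to0$ whenever the optimal sampling proportions are unique. We give a short, self-contained proof under weaker assumptions. Its only probabilistic estimate is a moment bound for one random variable, which does not depend on the algorithm and controls both the error event and the termination time. The constant in the stopping threshold is made explicit. It depends on $\delta$, and we show that it must. We also derive their characterization of the lower bound for convex sets by separating the set from a box.
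\end{abstract}

\section{Introduction}

Let $\Omega=\cup_{j=1}^m\cA_j$ be a set of vectors of $K$ probability distributions, split into $m\ge2$ disjoint non-empty components. An unknown $\mu\in\Omega$ is observed by drawing independent samples from its coordinates, or arms. In the partition identification ($\mathcal{PI}$) problem, an algorithm picks arms adaptively, stops, and names a component.

\begin{definition}
An algorithm is \emph{$\delta$-PAC} if, given $\delta\in(0,1)$, it names a wrong component with probability at most $\delta$ under every $\mu\in\Omega$.
\end{definition}

Such an algorithm needs at least $T^*(\mu)\log\frac1{2.4\delta}$ samples on average, where $1/T^*(\mu)$ is the value of a max-min problem (see \citealp{KCG,GK}). The main theorem of \citet[Theorem 4]{JK} is that the Track-and-Stop method of \citet{GK} attains this bound asymptotically for any partition, provided the max-min problem has a unique solution.

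Their argument, which follows \citet{GK}, has five parts: the multi-arm deviation inequality of \citet{MCP}, a second concentration estimate for a sequence of good events, a convergence lemma for the sampling rule, continuity theorems from parametric programming, and an estimate for an implicitly defined time. We replace these by three observations.

\begin{itemize}
\item {\bf One random variable suffices:} At every time $t$, the divergence of the data from $\mu$ is at most $\log t+Z$, where $Z$ is a sum of $K$ independent one-arm variables. An error forces $Z$ to be large, and the sample means are accurate after a time of order $1+Z^2$.

\item {\bf Continuity comes from concavity:} For fixed weights, the stopping statistic is a smooth function of the sample means plus a finite concave one. It is therefore continuous, whatever the partition.

\item {\bf One-sided tracking is enough:} The statistic is monotone and homogeneous in the sample counts. We need only lower bounds on the counts, and no joint continuity in means and weights.
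\end{itemize}

The proof uses two outside facts besides the basic properties of exponential families. A finite convex function on an open convex subset of $\RR^K$ is continuous. A non-negative martingale of mean one ever exceeds $e^y$ with probability at most $e^{-y}$ \citep{V}.

The closest earlier argument is in \citet[Chapter 33]{LS}, for the best of $K$ Gaussian arms. From it we take two ideas: combining one-arm bounds through independence, and working after an integrable random time. There the two are separate estimates, the threshold grows like $2K\log t$, and the statistic has a closed form. Bounding such a random time by a polynomial in a maximal deviation is a device of \citet{QKR}. Our one-arm estimate uses the maximal Chernoff bound on geometric blocks, as in \citet{GC}. Lower bounds on counts are deduced from upper bounds as in \citet{AGS} and \citet{GK}. Our contribution is to reduce the general theorem to the one variable $Z$ and a few deterministic lines.

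For general partitions, \citet{KK} prove optimality with thresholds sharper than ours, using mixture martingales with hierarchical priors. \citet{DK} obtain continuity from Berge's theorem and an extension of it (see also \citealp{PBGS}), and remove the uniqueness hypothesis for another sampling rule, C-Tracking. \citet{PBC} give non-asymptotic bounds for C-Tracking with sub-Gaussian arms and bounded means. \citet{DS} attain the optimal rate in general dominated models with a different algorithm. None of these results is used below.

Section~\ref{sec:prelim} fixes notation and states the lower bound problem. Section~\ref{sec:lb} treats the principal structural result of \citet{JK}, on convex sets. Section~\ref{sec:algo}, which does not depend on Section~\ref{sec:lb}, gives the algorithm and the main theorem. The appendices contain all the proofs; that of the main theorem is Appendix~\ref{app:algo}.

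\section{Preliminaries and the lower bound problem}\label{sec:prelim}

\noindent{\bf Exponential families:} The law of arm $i$ has density $\exp(\eta x-\Lambda_i(\eta))$ with respect to a measure $\rho_i$, where $\Lambda_i(\eta)=\log\int e^{\eta x}d\rho_i(x)$. The parameter $\eta$ ranges over the interior $\mathcal D_i^o$ of $\{\Lambda_i<\infty\}$.

\begin{assumption}\label{a1}
Each $\mathcal D_i^o$ is non-empty, and $\Lambda_i$ is strictly convex on it.
\end{assumption}

The mean $\Lambda_i'(\eta)$ then determines $\eta$ and ranges over an open interval $\cU_i$. We identify distributions with their means and take $\Omega\subset\cU=\prod_i\cU_i$ throughout.

Let $\Lambda_i^*$ be the Legendre--Fenchel transform of $\Lambda_i$. The law with mean $y=\Lambda_i'(\eta)$ has log-moment generating function $\psi(\lambda)=\Lambda_i(\eta+\lambda)-\Lambda_i(\eta)$. For $x\in\RR$, put
\begin{equation}\label{eq:kl}
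K_i(x|y)=\Lambda_i^*(x)-\eta x+\Lambda_i(\eta)=\sup_{\lambda:\,\psi(\lambda)<\infty}\{\lambda x-\psi(\lambda)\}.
\end{equation}
This is non-negative and convex in $x$. On $\cU_i\times\cU_i$ it is the Kullback--Leibler divergence, which is finite, smooth, and zero only when $x=y$. Formula \eqref{eq:kl} also covers sample means outside $\cU_i$.

The next condition is used only in Section~\ref{sec:lb}. \citet{JK} impose both assumptions in their main theorem.

\begin{assumption}\label{a2}
For $x\in\cU_i$, the function $K_i(x|\cdot)$ is strictly convex and tends to infinity at both ends of $\cU_i$.
\end{assumption}

\noindent{\bf The max-min problem:} Fix $\mu\in\Omega$, let $\cA$ be its component, and write $\cA^c=\Omega\setminus\cA$. For $x\in\cU$ and $w\in[0,\infty)^K$, set
\[
g(x,w)=\inf_{\nu\in\cA^c}\sum_{i=1}^K w_iK_i(x_i|\nu_i)\in[0,\infty).
\]
The function $g$ is non-decreasing and positively homogeneous in $w$. As an infimum of continuous functions, it is upper semicontinuous in $(x,w)$. In particular $g(x,\cdot)$ attains its maximum on the probability simplex $\cP_K$. The lower bound problem is
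\begin{equation}\tag{Problem \textsf{LB}}
C^*(\mu)=\max_{w\in\cP_K}g(\mu,w),
\end{equation}
and $T^*(\mu)=1/C^*(\mu)\in(0,\infty]$.

\section{Lower bound when $\cA_2$ is a convex set}\label{sec:lb}

Let $\Omega=\cA_1\cup\cA_2$ and $\mu\in\cA_1$. Write $L(w,\nu)=\sum_iw_iK_i(\mu_i|\nu_i)$. Call $(w^*,\nu^*)\in\cP_K\times\cA_2$ an \emph{optimal pair} if it is a saddle point, that is, $w^*$ maximizes $L(\cdot,\nu^*)$ and $\nu^*$ minimizes $L(w^*,\cdot)$. The following is Theorem 3 of \citet{JK}, with its uniqueness clause corrected as explained in Remark~\ref{rem:unique}. The derivative $K_i'$ is taken in the second argument.

\begin{theorem}\label{thm:cvx}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\cA_2$ be convex and closed in $\cU$. Then
\begin{equation}\label{eq:minmax}
C^*(\mu)=\min_{\nu\in\cA_2}\max_iK_i(\mu_i|\nu_i).
\end{equation}
The optimal pairs are exactly those formed by a solution $w^*$ of Problem \textsf{LB} and a minimizer $\nu^*$ in \eqref{eq:minmax}. All minimizers agree in every coordinate with $w_i^*>0$.

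Further, $(w^*,\nu^*)\in\cP_K\times\cA_2$ is an optimal pair if and only if the following hold, with $\cI=\argmax_iK_i(\mu_i|\nu_i^*)$:
\begin{enumerate}
\item $w_i^*=0$ for $i\notin\cI$;
\item $\nu^*_\cI$ lies on the boundary of $(\cA_2)_\cI$, the projection of $\cA_2$ on the coordinates in $\cI$;
\item there are $a\in\RR^\cI\setminus\{0\}$ and $\lambda>0$ such that
\[
\sum_{i\in\cI}a_i(\nu_i-\nu_i^*)\ge0\quad\forall\nu\in\cA_2,
\qquad
w_i^*K_i'(\mu_i|\nu_i^*)=\lambda a_i\quad\forall i\in\cI,
\]
and $\nu_i^*-\mu_i$ has the sign of $a_i$ whenever $a_i\ne0$.
\end{enumerate}
\end{theorem}

The original proof applies Sion's theorem to truncations of $\cA_2$ and passes to the limit. In Appendix~\ref{app:cvx} we use instead that the sublevel sets of $\max_iK_i(\mu_i|\nu_i)$ are boxes. A hyperplane separating the critical box from $\cA_2$ gives $w^*$ directly.

\begin{remark}\label{rem:unique}
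\citet{JK} take the minimizer of $L(w^*,\cdot)$ to be unique, and state that the minimizer in \eqref{eq:minmax} is unique too. Theorem~\ref{thm:cvx} gives this implication, and the premise holds when all $w_i^*>0$. In general both can fail. For two unit-variance Gaussian arms with $\mu=(0,0)$ and $\cA_2=\{\nu_1\ge1\}$, every $(1,y)$ with $|y|\le1$ is a minimizer in \eqref{eq:minmax}.
\end{remark}

\section{Asymptotic optimality of the algorithm}\label{sec:algo}

We recall the algorithm of \citet{JK}, whose stopping rule goes back to \citet{C}. After $t\ge K$ samples in all, let $N_i(t)$ and $\hat\mu_i(t)$ be the count and sample mean of arm $i$. Let $\cA(t)$ be the component containing $\hat\mu(t)$, and let $\hat w(t)$ solve Problem \textsf{LB} with $(\hat\mu(t),\cA(t))$ in place of $(\mu,\cA)$.

The original description leaves open the case $\hat\mu(t)\notin\Omega$. We then take $\cA(t)$ to be a component at least Euclidean distance from $\hat\mu(t)$. If $\hat\mu(t)\notin\cU$, any $\hat w(t)\in\cP_K$ may be used. Ties are broken by any measurable rule.

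\medskip\noindent{\bf Sampling Rule (D-Tracking):} If some arm has $N_i(t)<\sqrt t-K/2$, the next sample comes from any such arm, and we call the step \emph{forced}. Otherwise it comes from an arm maximizing $\hat w_i(t)-N_i(t)/t$.

\medskip\noindent{\bf Stopping Rule:} The test at time $t$ is
\begin{equation}\label{eq:stop}
\inf_{\nu\in\Omega\setminus\cA(t)}\sum_iN_i(t)K_i(\hat\mu_i(t)|\nu_i)\ \ge\ \beta(t,\delta)=\log\frac{ct}{\delta}.
\end{equation}
\citet{JK} leave the constant $c$ to be chosen. We take
\begin{equation}\label{eq:c}
c=e^2(8K\ell^2)^{4K},\qquad \ell=2+\log(1/\delta).
\end{equation}

\begin{algo}\label{alg}
Draw one sample from each arm. Then draw samples by D-Tracking, testing \eqref{eq:stop} after each. At the first time $t=T_U(\delta)$ at which it holds, stop and name $\cA(t)$.
\end{algo}

\noindent{\bf Sample complexity analysis:} The main theorem is as follows.

\begin{theorem}\label{thm:main}
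Let $\Omega\subset\cU$ and let Assumption~\ref{a1} hold. Then Algorithm~\ref{alg} is $\delta$-PAC. At every $\mu\in\Omega$ for which Problem \textsf{LB} has a unique solution,
\[
\limsup_{\delta\to0}\frac{\EE[T_U(\delta)]}{\log(1/\delta)}\le T^*(\mu).
\]
\end{theorem}

To define $Z$, generate all samples in advance. Let $(X_{i,n})_{i\le K,\,n\ge1}$ be independent, with $X_{i,n}$ the outcome of the $n$-th pull of arm $i$. Let $\bar X_{i,n}$ be the average of $X_{i,1},\dots,X_{i,n}$, and put
\[
Z_i=\sup_{n\ge1}\Big\{nK_i(\bar X_{i,n}|\mu_i)-\frac{\log n}{K}\Big\}\ge0,
\qquad Z=\sum_{i=1}^KZ_i .
\]
The $Z_i$ are independent. Since $N_i(t)\le t$, on every sample path
\begin{equation}\label{eq:key}
\sum_iN_i(t)K_i(\hat\mu_i(t)|\mu_i)\le\log t+Z\qquad\forall t\ge K.
\end{equation}
Both claims of the theorem are drawn from \eqref{eq:key}, with the help of the next two lemmas.

\begin{lemma}\label{lem:Z}
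For $\theta\in[\frac12,1)$, we have $\EE\, e^{\theta^2Z}\le\big(8K/(1-\theta)^2\big)^K$.
\end{lemma}

\begin{lemma}\label{lem:cont}
Suppose that $C^*(\mu)>0$ and that $w^*$ is the only solution of Problem \textsf{LB}. For each $\epsilon>0$ there is a neighbourhood $V\subset\cU$ of $\mu$ such that $\hat\mu(t)\in V$ implies
\[
\cA(t)=\cA,\qquad g(\hat\mu(t),w^*)\ge(1-\epsilon)C^*(\mu),\qquad \hat w_i(t)\le w_i^*+\epsilon\quad\forall i.
\]
\end{lemma}

The constant \eqref{eq:c} is free of $t$, $\mu$ and the partition, but not of $\delta$. The condition on $c$ in the proof of \citet{JK} does not involve $\delta$, but it asks a divergent series to be at most one. In fact the theorem can hold only if $c$ is chosen after $\delta$, already for their threshold crossing problem.

\begin{proposition}\label{prop:c}
Take four unit-variance Gaussian arms, $\cA_1=\{\max_i\nu_i>0\}$ and $\cA_2=\{\max_i\nu_i<0\}$. If $c>0$ is held fixed, then for all small $\delta$ there is $\mu\in\cA_2$ at which Problem \textsf{LB} has a unique solution and Algorithm~\ref{alg} errs with probability greater than $\delta$.
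\end{proposition}

\appendix

\section{The convex set lower bound problem}\label{app:cvx}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Write $f_i=K_i(\mu_i|\cdot)$. By strict convexity, $f_i'(y)$ has the sign of $y-\mu_i$.

\medskip\noindent{\bf Necessity and sufficiency:} Condition 1 says exactly that $w^*$ maximizes $L(\cdot,\nu^*)$. Assume it holds. The gradient $d=(w_i^*f_i'(\nu_i^*))_i$ of $L(w^*,\cdot)$ at $\nu^*$ then vanishes outside $\cI$. It is non-zero, since $\nu^*\ne\mu$ gives $\nu_i^*\ne\mu_i$ for all $i\in\cI$. By convexity, $\nu^*$ minimizes $L(w^*,\cdot)$ if and only if $d\cdot(\nu-\nu^*)\ge0$ on $\cA_2$. This is Condition 3, whose sign clause is automatic. Condition 3 implies Condition 2.

\medskip\noindent{\bf Existence:} The sublevel sets of $\max_if_i(\nu_i)$ are compact boxes in $\cU$. So the minimum in \eqref{eq:minmax} is attained, say at $\nu^\circ$, and its value $C$ is positive. The open box $Q=\{\nu\in\cU:\max_if_i(\nu_i)<C\}$ misses $\cA_2$, and $\nu^\circ\in\bar Q\cap\cA_2$. Separating the disjoint convex sets $Q$ and $\cA_2$ gives $a\ne0$ with
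\[
a\cdot x\le a\cdot\nu^\circ\le a\cdot\nu\qquad\forall x\in\bar Q,\ \nu\in\cA_2.
\]
Thus $\nu_i^\circ$ is the upper end of the $i$-th side of $Q$ if $a_i>0$, and the lower end if $a_i<0$. In both cases $f_i(\nu_i^\circ)=C$, and $f_i'(\nu_i^\circ)$ has the sign of $a_i$. Define $w^\circ\in\cP_K$ by $w_i^\circ\propto a_i/f_i'(\nu_i^\circ)$ when $a_i\ne0$, and $w_i^\circ=0$ otherwise. Then $(w^\circ,\nu^\circ)$ satisfies Conditions 1--3, so it is an optimal pair.

\medskip\noindent{\bf Conclusion:} We always have $g(\mu,w)\le L(w,\nu)\le\max_if_i(\nu_i)$, and optimal pairs are those with equality throughout. Since one exists, \eqref{eq:minmax} holds, and equality occurs exactly when $w$ solves Problem \textsf{LB} and $\nu$ is a minimizer in \eqref{eq:minmax}. If two minimizers differed in a coordinate with $w_i^*>0$, their midpoint would give a smaller value of $L(w^*,\cdot)$, which is impossible.
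\end{proof}

\section{Analysis of the algorithm}\label{app:algo}

We prove Lemmas~\ref{lem:Z} and~\ref{lem:cont}, count the forced steps, and then prove Theorem~\ref{thm:main}. The sampling rule is regarded as running forever.

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
By independence it suffices to treat one arm $i$. Let $\psi$ be the log-moment generating function of $X_{i,1}$. For real $s\ge1$, put $M_s=s\sup_{n\ge s}K_i(\bar X_{i,n}|\mu_i)$. By \eqref{eq:kl}, for $y>0$ the event $\{M_s>y\}$ is the union, over $\lambda\neq0$ with $\psi(\lambda)<\infty$, of
\[
E_\lambda=\{\exists n\ge s:\ \lambda\bar X_{i,n}-\psi(\lambda)>y/s\}.
\]
On $E_\lambda$ the mean-one martingale $\exp(n\lambda\bar X_{i,n}-n\psi(\lambda))$ exceeds $e^y$, so $\PP(E_\lambda)\le e^{-y}$. For $\lambda>0$ these events have the form $\{\sup_{n\ge s}\bar X_{i,n}>q_\lambda\}$. Their union is therefore an increasing limit of such events, and has probability at most $e^{-y}$. The case $\lambda<0$ is symmetric. Hence $\PP(M_s>y)\le2e^{-y}$, and integration gives $\EE\, e^{\theta M_s}\le2/(1-\theta)$.

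Each $n\ge1$ lies in a block $[\theta^{-j},\theta^{-j-1})$ with $j\ge0$. There $\theta nK_i(\bar X_{i,n}|\mu_i)\le M_{\theta^{-j}}$ and $n^{-\theta^2/K}\le r^j$, where $r=\theta^{1/(4K)}$. So
\[
\EE\, e^{\theta^2Z_i}\le\sum_{j\ge0}r^j\,\EE\exp(\theta M_{\theta^{-j}})
\le\frac{2}{(1-r)(1-\theta)}\le\frac{8K}{(1-\theta)^2},
\]
since $1-\theta=1-r^{4K}\le4K(1-r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
As $C^*(\mu)>0$, the point $\mu$ is at positive distance from $\cA^c$. So $\cA$ is the only nearest component to points close to $\mu$, which is the first claim.

By \eqref{eq:kl}, $g(x,w^*)-\sum_iw_i^*\Lambda_i^*(x_i)$ is an infimum of affine functions of $x$. It is concave and finite on the open box $\cU$, hence continuous. So $g(\cdot,w^*)$ is continuous, which gives the second claim.

If the third failed, compactness of $\cP_K$ would give $x^{(n)}\to\mu$ and maximizers $w^{(n)}$ of $g(x^{(n)},\cdot)$ converging to some $w\ne w^*$. By upper semicontinuity,
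\[
g(\mu,w)\ge\limsup_ng(x^{(n)},w^{(n)})\ge\lim_ng(x^{(n)},w^*)=C^*(\mu),
\]
contrary to the uniqueness of $w^*$.
\end{proof}

\begin{lemma}\label{lem:force}
Under D-Tracking, $N_i(t)\ge\sqrt t-2K$ for all $i$ and all $t\ge K$.
\end{lemma}

\begin{proof}
Assume $\sqrt t\ge2K$ and let $n=N_i(t)$. At every time $s$ with $(n+K)^2\le s<t$ we have $N_i(s)\le\sqrt s-K$, so the step is forced. Before time $t$, an arm is forced at most once at each value of its count, and only at counts in $[1,\sqrt t)$. Hence $t-(n+K)^2\le K\sqrt t$, and so $(\sqrt t-K)^2\le t-K\sqrt t\le(n+K)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Probability of error:} If a wrong component is named at time $t$, then $\nu=\mu$ is allowed in \eqref{eq:stop}. By \eqref{eq:key},
\[
Z\ge\log(c/\delta)=\ell+4K\log(8K\ell^2).
\]
Take $\theta=1-1/\ell$, so that $\theta^2\ge1/4$ and $\theta^2\ell\ge\ell-2=\log(1/\delta)$. An error then forces $e^{\theta^2Z}\ge(8K\ell^2)^K/\delta$. By Lemma~\ref{lem:Z} and Markov's inequality, this has probability at most $\delta$.

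\medskip
For the sample complexity we may assume $C^*=C^*(\mu)>0$, since otherwise $T^*(\mu)=\infty$. Let $w^*$ be the solution of Problem \textsf{LB}, and put $\kappa=2K/\min\{w_i^*:w_i^*>0\}$. Fix $0<\epsilon<1/(\kappa+2)$ and take $V$ from Lemma~\ref{lem:cont}.

\medskip\noindent{\bf Sample means:} Each $K_i(\cdot|\mu_i)$ is convex on $\RR$, zero at $\mu_i$, and positive elsewhere in $\cU_i$. So there is $\gamma>0$ such that $\max_iK_i(x_i|\mu_i)\le\gamma$ implies $x\in V$. Choose a constant $B\ge\max\{16K^2,\,16/\gamma^2,\,1/\epsilon^2\}$ such that $\log t\le\min\{\gamma\sqrt t/4,\ \epsilon C^*t\}$ for all $t\ge B$, and set
\[
\sigma=\lceil B(1+Z^2)\rceil.
\]
For $t\ge\sigma$ we have $Z\le\gamma\sqrt t/4$, and $N_i(t)\ge\sqrt t/2$ by Lemma~\ref{lem:force}. Thus $\log t+Z\le\gamma N_i(t)$ for every $i$, and \eqref{eq:key} gives $\hat\mu(t)\in V$.

\medskip\noindent{\bf Sample counts:} An arm $i$ chosen at a time $s\ge\sigma$ satisfies $N_i(s)\le(w_i^*+\epsilon)s$. Indeed, in a forced step $N_i(s)<\sqrt s\le\epsilon s$. In any other step $\hat w_i(s)-N_i(s)/s$ is the largest of $K$ numbers with sum zero, so $N_i(s)/s\le\hat w_i(s)\le w_i^*+\epsilon$. Considering the last such choice of each arm, if there is one, we get
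\[
N_i(t)\le(w_i^*+\epsilon)t+\sigma\qquad\forall i,\ \forall t\ge\sigma.
\]
The counts sum to $t$. So for $t\ge\sigma/\epsilon$ we have $N_i(t)\ge w_i^*t-K(\epsilon t+\sigma)\ge(w_i^*-2K\epsilon)t$, and therefore
\[
N_i(t)\ge(1-\kappa\epsilon)\,t\,w_i^*\qquad\forall i,
\]
the case $w_i^*=0$ being trivial.

\medskip\noindent{\bf Termination:} For $t\ge\sigma/\epsilon$ we have $\cA(t)=\cA$, so the left side of \eqref{eq:stop} is $g(\hat\mu(t),N(t))$. By monotonicity, homogeneity and Lemma~\ref{lem:cont},
\[
g(\hat\mu(t),N(t))-\log t\ \ge\ (1-\kappa\epsilon)(1-\epsilon)C^*t-\epsilon C^*t\ \ge\ (1-(\kappa+2)\epsilon)\,C^*t .
\]
The test succeeds once the right side reaches $\log(c/\delta)$. Thus
\begin{equation}\label{eq:path}
T_U(\delta)\le\frac{T^*(\mu)\log(c/\delta)}{1-(\kappa+2)\epsilon}+\frac{\sigma}{\epsilon}+1 .
\end{equation}
The variable $\sigma$ does not depend on $\delta$, and it has finite mean by Lemma~\ref{lem:Z}. Also $\log c=o(\log(1/\delta))$. Take expectations, divide by $\log(1/\delta)$, and let $\delta\to0$ and then $\epsilon\to0$.
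\end{proof}

\begin{remark}
The proof of \eqref{eq:path} uses only $c\ge\delta$. The sample complexity bound therefore holds for every choice with $\log c=o(\log(1/\delta))$, including any fixed $c>0$. Since $\sigma$ has moments of all orders, \eqref{eq:path} also gives the same asymptotic bound almost surely and in every $L^p$ norm with $1\le p<\infty$.
\end{remark}

\section{Dependence of the threshold constant on $\delta$}

\begin{proof}[Proof of Proposition~\ref{prop:c}]
Put $Y_0=(X_{1,1}-X_{1,2})/\sqrt2$, $Y_1=(X_{1,1}+X_{1,2})/\sqrt2$, and $Y_i=X_{i,1}$ for $i=2,3,4$. Let
\[
F=\{Y_0>0,\ \ 0<Y_i<Y_1/\sqrt2\ \text{ for } i=2,3,4\},\qquad R=\tfrac12\sum_{i=1}^4Y_i^2 .
\]
If all $x_i>0$, then $\inf_{\nu\in\cA_2}\sum_iw_iK_i(x_i|\nu_i)=\frac12\sum_iw_ix_i^2$. On $F$ the first four samples are positive and $X_{1,1}$ is the largest. So $\hat w(4)=(1,0,0,0)$, the fifth sample comes from arm 1, and the left side of \eqref{eq:stop} at $t=5$ equals $R$. Hence the algorithm names $\cA_1$ on $F\cap\{R\ge b\}$, where $b=\log(5c/\delta)$ is positive for small $\delta$.

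When all means are zero, $Y_0,\dots,Y_4$ are independent standard Gaussians. The event $F$ then has a probability $p>0$. It depends only on $Y_0$ and the direction of $(Y_1,\dots,Y_4)$, so it is independent of $R$. As $2R$ is chi-squared with four degrees of freedom,
\[
\PP(F\cap\{R\ge b\})=p(1+b)e^{-b}=\frac{p(1+b)}{5c}\,\delta,
\]
which exceeds $\delta$ when $\delta$ is small. The probability of this fixed event is continuous in the means. It therefore still exceeds $\delta$ at $\mu=(-h,-h,-h,-h)\in\cA_2$ for small $h>0$, where naming $\cA_1$ is an error. Finally, $g(\mu,w)=\frac12h^2\min_iw_i$ has a unique maximizer.
\end{proof}

\end{document}
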